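\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\bs}{\bar\sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\wt}{wt}

\title{The Cost of Locality below the Delsarte Bound\\ for Binary Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the asymptotic rate of binary linear locally repairable codes with locality $r$, relative distance $\delta$ and arbitrary, possibly overlapping, repair groups. For every $r$ and every $0<\delta<1/2$, the rate lies below the optimum of Delsarte's linear program by at least $c(\delta)(1-2\delta)^r/\sqrt r$, where $c(\delta)>0$. For $\delta\le0.16$ and $r\ge11$ we prove a saving of order $(1-2\omega)^r/r$, where $\omega=\omega(\delta)<\delta$ is explicit and $\omega\sim\delta/2$ as $\delta\to0$. In comparison, locality lowers the Gilbert--Varshamov bound by an amount of order $(1-2\delta)^r/r$. For fixed $\delta$ and growing $r$, the first saving exceeds this by a factor of order $\sqrt r$, and the second by an exponential factor.
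\end{abstract}

\section{Introduction}

A binary linear code $\cC\subseteq\F_2^n$ is a locally repairable code (LRC) with locality $r$ if each coordinate is a function of at most $r$ others \cite{GHSY}. Equivalently, each coordinate lies in the support of a word of $\cC^\perp$ of weight at most
\[
w:=r+1 .
\]
Such a word is a \emph{local check}, and its support is a \emph{repair group}. For $0<\delta<1/2$, let $R(r,\delta)$ be the supremum of the limiting rates of sequences of these codes whose minimum distance $d$ satisfies $\liminf d/n\ge\delta$. We make no assumption on how the repair groups intersect.

The Gilbert--Varshamov (GV) bound for LRCs \cite{CM,TBF} can be written as
\begin{equation}\label{eq:gv}
R(r,\delta)\ge1-h(\delta)-g_w(\delta),\qquad
g_w(x):=\min_{0<p\le1/2}\Big\{D(x\|p)+\frac1w\log\big(1+(1-2p)^w\big)\Big\}.
\end{equation}
Fix $0<x<1/2$ and let $w\to\infty$. Comparing with $p=x$ and using Pinsker's inequality, we see that the minimizer is exponentially close to $x$. Hence
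\begin{equation}\label{eq:gasym}
g_w(x)=(1+o(1))\,\frac{(1-2x)^w}{w\ln2}.
\end{equation}

In the other direction, the shortening bound of Cadambe and Mazumdar \cite{CM} is
\begin{equation}\label{eq:cm}
R(r,\delta)\le\inf_{0\le t<1}\Big\{\frac{tr}{r+1}+(1-t)R_{\rm opt}\Big(\frac\delta{1-t}\Big)\Big\},
\end{equation}
where $R_{\rm opt}$ is the optimal rate without locality. Put $\beta(x)=\frac12-\sqrt{x(1-x)}$ and $\rho=\beta(\delta)$, so that $h(\rho)$ is the first MRRW bound \cite{MRRW}. Building on \cite{IS}, Agarwal and Mazumdar \cite{AM} (see also \cite{ABHMT}) showed that $R_{\rm opt}$ in \eqref{eq:cm} may be replaced by $R(r,\cdot)$, and that
\begin{equation}\label{eq:am}
R(r,\delta)\le h(\rho)-\frac{\log e}{8w^2}\Big(\frac{\rho^w}2\Big)^{w+1}.
\end{equation}
The coset estimate of Shangguan and Yang \cite{SY} needs only that local checks cover the coordinates, and it improves \eqref{eq:am} to
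\begin{equation}\label{eq:sy}
R(r,\delta)\le h(\rho)-\frac1w\log\Big(1+\Big(\frac\rho{1-\rho}\Big)^w\Big).
\end{equation}
The saving here is $O((1-2\delta)^{2r})$. For \emph{disjoint} repair groups, Roth \cite[Theorem 2]{Roth} bounded the rate by
\begin{equation}\label{eq:roth}
1-h(\omega)-g_w(\omega)+R_{\rm cw}(\delta,\omega),
\end{equation}
where $R_{\rm cw}(\delta,\omega)$ is the optimal rate of constant-weight codes of relative weight tending to $\omega$. He gave weaker bounds for overlapping groups.

In 2026 the MRRW bounds were themselves improved \cite{OpenAI,AG,GJL}. Salmon \cite{Sal1,Sal2} then determined the exact exponent $R_D(\delta)$ of Delsarte's linear program in terms of complete elliptic integrals. For fixed $\delta$ and large $r$, the bounds \eqref{eq:am} and \eqref{eq:sy} are therefore weaker than $R_D$, which ignores locality.

We show that $R(r,\delta)$ lies below $R_D(\delta)$ for all $r$ and $\delta$, by an amount whose ratio to the GV loss $g_w(\delta)$ is unbounded in $r$. For $\delta\le0.16$ this ratio grows exponentially. Our method is the quantum decoding argument of Alrabiah and Guruswami \cite{AG}, who also used one parity check to improve the first MRRW bound for LDPC codes \cite[Theorem 4]{AG}. We add a dimension-free estimate of what one check is worth on any symmetric channel. We also extend \eqref{eq:roth} to overlapping groups, for $r\ge11$ and $\omega\le0.16$, and use a parity symmetry of optimal channels to evaluate it.

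Section~\ref{sec:main} states the results. Sections~\ref{sec:method} and~\ref{sec:channels} describe the method and the channels, and the two subsections after them prove the theorems.

\subsubsection*{Notations}
We write $\log$ for the binary logarithm, $h$ for binary entropy, $S$ for von Neumann entropy and $D(\cdot\|\cdot)$ for relative entropy, all in bits. A number in an argument of $D$ stands for a Bernoulli distribution. The Hamming weight is $\wt$. All matrices are finite, and a \emph{state} is a positive semidefinite matrix of trace one.

\section{Rate upper bounds for LRC}

\subsection{Main results}\label{sec:main}

For $0<k<1$ let $k'=\sqrt{1-k^2}$. Let $K,E$ be the complete elliptic integrals of modulus $k$, and let $K'=K(k')$. Put
\[
\theta_+=\frac{2E}\pi,\qquad\theta_-=\frac{2(E-k'^2K)}{\pi k},\qquad
\kappa=\frac{\ln k}4+\frac{k'^2KK'}{2\pi},
\]
and define a function $R_*$ by
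\begin{equation}\label{eq:curve}
\delta_\pm=\frac{1-\theta_\pm}2,\qquad R_*(\delta_\pm)=\frac12\pm\frac\kappa{\ln2},\qquad
R_*\Big(\frac12-\frac1\pi\Big)=\frac12 .
\end{equation}
The usual differentiation formulas and Legendre's relation give
\[
\frac{d\delta_+}{dk}=\frac{K-E}{\pi k},\qquad
\frac{d\delta_-}{dk}=-\frac{K-E}{\pi k^2},\qquad
\frac{d\kappa}{dk}=-\frac{K'(K-E)}{\pi k}.
\]
So $\delta_+$ sweeps $(0,\frac12-\frac1\pi)$, where $R_*$ has slope $-K'/\ln2$, and $\delta_-$ sweeps $(\frac12-\frac1\pi,\frac12)$, where the slope is $-kK'/\ln2$. Thus $R_*$ is continuously differentiable and strictly convex, and it decreases from $1$ to $0$.

This is our parametrization of the Delsarte exponent, whose determination is due to Salmon \cite{Sal2}. The theorems below are proved directly for \eqref{eq:curve}. To compare them with the linear program we need only $R_*\le R_D$. The appendix checks this, so the reader need not match parametrizations.

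\begin{theorem}[Every locality and distance]\label{thm:all}
For all $r\ge1$ and $0<\delta<1/2$,
\[
R(r,\delta)\le R_*\Big(\delta+\frac{\delta^2(1-2\delta)^{r+2}}{2\sqrt r}\Big).
\]
In particular, $R(r,\delta)\le R_*(\delta)-c(\delta)(1-2\delta)^r/\sqrt r$, with $c(\delta)>0$ independent of $r$.
\end{theorem}

\begin{theorem}[An exponentially larger saving]\label{thm:high}
Let $r\ge11$ and $0<\delta\le0.16$. Define $k$ by $\delta=\frac12-\frac{E}\pi$, and put $\omega(\delta)=\frac12\big(1-(1-k^2)^{1/8}\big)$. Then $\omega(\delta)<\delta$ and
\[
R(r,\delta)\le R_*(\delta)-g_{r+1}(\omega(\delta)).
\]
\end{theorem}

By \eqref{eq:gasym}, the saving in Theorem~\ref{thm:high} is the GV loss multiplied by $(1+o(1))\big(\frac{1-2\omega}{1-2\delta}\big)^{r+1}$. As $k\to0$ we have $\delta\sim k^2/8$ and $\omega\sim k^2/16$. So at small distances the saving decays in $r$ at about half the exponential rate of the GV loss.

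In contrast, \eqref{eq:cm} with $R_*$ in place of $R_{\rm opt}$ saves nothing once $r$ is large. Indeed, the tangent to $R_*$ at $\delta$ meets the vertical axis at a height $b<1$. By convexity, the expression in \eqref{eq:cm} is at least $R_*(\delta)+t(\frac r{r+1}-b)$.

As a numerical illustration take $k^2=1/2$ and $r=11$, so that $\delta\approx0.070$ and $R_*(\delta)\approx0.770$. Shortening gives about $0.756$, and Theorem~\ref{thm:high} gives about $0.742$.

For small $r$, Theorem~\ref{thm:all} can be weaker than \eqref{eq:cm} or the bounds of \cite{Roth}. There one should use the sharper Theorem~\ref{thm:channel}, from which we derive it. That theorem implies \eqref{eq:sy}, and so strictly improves \eqref{eq:am}, for all $r$ and $\delta$. It also gives $R(3,0.3)\le0.2328$, whereas \cite[Table I]{Roth} has $0.2391$ for disjoint groups. We do not claim that any of our savings is optimal.

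\subsection{The method of quantum decoding}\label{sec:method}

An \emph{ensemble} is a pair $A_0,A_1$ of positive semidefinite matrices whose sum $A$ is a state. Its \emph{correlation} is
\[
\Theta(A_0,A_1)=\tr\big[(A_0-A_1)A^{-1/2}(A_0-A_1)A^{-1/2}\big],
\]
with inverses taken on the support of $A$. The pretty good measurement (PGM) $\{A^{-1/2}A_bA^{-1/2}\}$ misidentifies $b$ with probability $(1-\Theta)/2$.

We use the following data processing inequality: $\Theta$ does not increase when one completely positive trace-preserving map is applied to both $A_0$ and $A_1$. This holds because $(1+\Theta)/2=\sum_b\tr[A_bA^{-1/2}A_bA^{-1/2}]$, and each term is monotone by data processing for the sandwiched R\'enyi divergence of order two \cite{Beigi}. Since $\Theta$ is homogeneous of degree one and additive over direct sums, it is also convex.

A \emph{channel} is a pair of states $W=(\sigma_0,\sigma_1)$. We write
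\[
\bs=\frac{\sigma_0+\sigma_1}2,\qquad\Delta=\frac{\sigma_0-\sigma_1}2,\qquad
\Theta(W)=\Theta\Big(\frac{\sigma_0}2,\frac{\sigma_1}2\Big),\qquad
\chi(W)=S(\bs)-\frac{S(\sigma_0)+S(\sigma_1)}2,
\]
and $\sigma_x=\sigma_{x_1}\otimes\dots\otimes\sigma_{x_n}$. The channel is \emph{positive} if both states are positive definite. It is \emph{symmetric} if conjugation by some unitary $U$ exchanges them.

The next lemma is the criterion of \cite{AG}, adapted to a reference state that need not be a product. The converse step follows Winter \cite{Winter}. For classical channels, a similar use of the variance appears in \cite{PV}.

\begin{lemma}\label{lem:pgm}
Fix a positive channel. Let $T\subseteq\F_2^n$ run through a sequence of codes, not necessarily linear, with $\liminf d/n\ge\delta$. Let $\Theta_i$ be the correlation of the ensemble $A_b=|T|^{-1}\sum_{x\in T,\,x_i=b}\sigma_x$. For each $n$, let $M$ be a convex combination of the states $\sigma_y$, $y\in\F_2^n$. Suppose that $S(\sigma_x)$ and $D(\sigma_x\|M)$ do not depend on $x\in T$, and that
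\[
\liminf\frac1n\sum_i\Theta_i>1-2\delta .
\]
Then $\log|T|\le D(\sigma_x\|M)+o(n)$.
\end{lemma}

\begin{proof}
Let $X$ be uniform on $T$ and let $A=\E\sigma_X$. Measure $\sigma_X$ with the operators $E_x=|T|^{-1}A^{-1/2}\sigma_xA^{-1/2}$, and call the outcome $\hat X$. Summing $E_x$ over $x_i=b$ gives the PGM of the $i$th ensemble. Hence
\[
d\,\Pr[\hat X\ne X]\le\E\wt(X+\hat X)=\sum_i\frac{1-\Theta_i}2 .
\]
So $\Pr[\hat X=X]\ge\varepsilon$ for some fixed $\varepsilon>0$ and all large $n$.

We next show that $\log M$ has variance $O(n)$ in the state $\sigma_x$. Choose $c>0$ with $cI\preceq\sigma_b\preceq I$ for both $b$, and let $M_i=I_i\otimes\tr_iM$. Then $cM_i\preceq M\preceq M_i$. The logarithm is operator monotone, so $\|\log M-\log M_i\|\le\log(1/c)$.

Give the matrices the inner product $\tr[\sigma_xH^*H']$. Let $\mathcal E_i$ be the orthogonal projection onto the matrices that act trivially on the $i$th factor. Since $\sigma_x$ is a product state, these projections commute, and their product sends $H$ to $\tr[\sigma_xH]I$. From $1-\prod_i\mathcal E_i\preceq\sum_i(1-\mathcal E_i)$ we get that the variance is at most $n\log^2(1/c)$. The same bound applies to $\log\sigma_x$.

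Put $s=S(\sigma_x)$, $D=D(\sigma_x\|M)$ and $t=n^{2/3}$. In the state $\sigma_x$, the means of $-\log M$ and $-\log\sigma_x$ are $s+D$ and $s$. Let $Q$ be the spectral projection of $M$ onto the eigenvalues that are at least $2^{-s-D-t}$, so that $\tr Q\le2^{s+D+t}$. Let $\sigma'_x$ be $\sigma_x$ with its eigenvalues above $2^{-s+t}$ set to zero. By Chebyshev's inequality and the gentle measurement lemma \cite{Winter},
\[
\|\sigma_x-Q\sigma'_xQ\|_1\le2\sqrt{1-\tr[\sigma_xQ]}+1-\tr\sigma_x'=o(1),
\]
uniformly in $x\in T$. Therefore
\[
\varepsilon-o(1)\le\frac1{|T|}\sum_x\tr[Q\sigma'_xQE_x]\le\frac{2^{-s+t}\tr Q}{|T|}\le\frac{2^{D+2t}}{|T|}.\qedhere
\]
\end{proof}

We shall apply the lemma inside an ambient code. After appending fewer than $w$ zero coordinates, we may assume that $m=n/w$ is an integer. Choose local checks $v_1,\dots,v_m$ in turn, each covering a coordinate that the earlier ones miss. This is possible because each check covers at most $w$ coordinates. The checks are linearly independent, and
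\begin{equation}\label{eq:ambient}
\cC\subseteq\cA:=\{v_1,\dots,v_m\}^\perp,\qquad|\cA|=2^{n-m}.
\end{equation}

\subsection{Channels that attain $R_*$}\label{sec:channels}

A multi-qubit construction reaching the half-rate point of the Delsarte bound was given in \cite{Sal1}, and the whole curve was found in \cite{Sal2}. We give a construction with fermionic Gaussian states (see \cite{Bravyi}), because Theorem~\ref{thm:high} needs the extra property \eqref{eq:mask}. Channels with this property are called masked in \cite{AG}.

\begin{lemma}\label{lem:channels}
For each $0<k<1$ and each sign, there are positive symmetric channels $W_N$ with $\Theta(W_N)\to\theta_\pm$ and $\chi(W_N)\to R_*(\delta_\pm)$. For the sign $+$ they have the form
\begin{equation}\label{eq:mask}
\sigma_0=A_0\oplus A_1,\qquad\sigma_1=A_1\oplus A_0,\qquad\text{with}\quad\tr A_1\to\tfrac12(1-k'^{1/4}).
\end{equation}
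\end{lemma}

\begin{proof}
Put $\tau=\pi K'/K$ and $q=e^{-\tau}$. We need some classical identities \cite[Chapters 21--22]{WW}. The Fourier series of $\mathrm{dn}$ and $\mathrm{cn}$, with Parseval's formula, give
\begin{equation}\label{eq:sech}
\begin{aligned}
\sum_{j\in\Z}\sech j\tau&=\frac{2K}\pi,&\sum_{j\in\Z}\sech^2j\tau&=\frac{4KE}{\pi^2},\\
\sum_{j\in\Z+\frac12}\sech j\tau&=\frac{2kK}\pi,&\qquad\sum_{j\in\Z+\frac12}\sech^2j\tau&=\frac{4K(E-k'^2K)}{\pi^2}.
\end{aligned}
\end{equation}
Jacobi's formulas are
\[
k=4\sqrt q\prod_{j\ge1}\Big(\frac{1+q^{2j}}{1+q^{2j-1}}\Big)^4,\quad
k'=\prod_{j\ge1}\Big(\frac{1-q^{2j-1}}{1+q^{2j-1}}\Big)^4,\quad
\Big(\frac{2k'K}\pi\Big)^2=1+8\sum_{j\ge1}\frac{(-1)^jjq^j}{1+q^j}.
\]
For $p_j=q^j/(1+q^j)$ we have $h(p_j)\ln2=\ln(1+q^j)+j\tau p_j$. The first and third formulas then give
\begin{equation}\label{eq:alt}
\sum_{j\ge1}(-1)^{j-1}h(p_j)=\frac12-\frac\kappa{\ln2}.
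\end{equation}

\emph{The weights.} Let $\Lambda=\Z$ for the sign $+$ and $\Lambda=\Z+\frac12$ for the sign $-$. For positive $N\in\Lambda$ put
\[
J=\{j\in\Lambda:|j|\le N\},\qquad L=\{l\in\Lambda+\tfrac12:|l|\le N+\tfrac12\},\qquad\nu_j=\tanh j\tau .
\]
The two sets are symmetric and interlace, so
\begin{equation}\label{eq:pf}
\frac{\prod_{l\in L}(\zeta-\nu_l)}{\prod_{j\in J}(\zeta-\nu_j)}=\zeta-\sum_{j\in J}\frac{\mu_j}{\zeta-\nu_j},\qquad\mu_j=\mu_{-j}>0 .
\end{equation}
Computing the residues with $\tanh x-\tanh y=\sinh(x-y)\sech x\sech y$ gives
\[
\mu_j=C_N\,Q_{N-j}Q_{N+j}\sech^3j\tau,\qquad Q_a=\prod_{b=1}^a\frac{1-q^{2b+1}}{1-q^{2b}},
\]
where $C_N$ does not depend on $j$. The $Q_a$ converge to a finite positive limit.

At $\zeta=1$, identity \eqref{eq:pf} reads
\[
1-\sum_j\mu_j\cosh^2j\tau=\frac{\prod_{j\in J}\cosh j\tau}{\prod_{l\in L}\cosh l\tau}.
\]
Pairing each $j\ne0$ with $l=j+\frac12\operatorname{sgn}j$ bounds the right side by $\sech^{2N}(\tau/2)$, which tends to zero. This determines the limit of $C_N$. By dominated convergence and \eqref{eq:sech},
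\begin{equation}\label{eq:thetalim}
\sum_{j\in J}\mu_j\cosh j\tau\longrightarrow\frac{\sum_{j\in\Lambda}\sech^2j\tau}{\sum_{j\in\Lambda}\sech j\tau}=\theta_\pm .
\end{equation}

\emph{The states.} Take a real space of dimension $2N+2$ with orthonormal basis $e$, $a_j$ ($j\in J$, $j\ge0$) and $a'_j$ ($j\in J$, $j>0$). Represent its vectors by Hermitian matrices, of size $d_0$ say, with $vv'+v'v=2\langle v,v'\rangle I$. The Jordan--Wigner construction does this in such a way that all nonempty products of distinct basis vectors are traceless. There is a linear map $\Phi$ on the complexified exterior algebra that sends $u_1\wedge\dots\wedge u_s$ to $u_1\cdots u_s$ for every orthonormal family $u_1,\dots,u_s$.

Put $b_j=\sqrt{2\mu_j}$ for $j>0$, put $b_0=\sqrt{\mu_0}$ if $0\in J$, and consider the two-form
\[
B=\sum_{j\ge0}b_j\,e\wedge a_j+\sum_{j>0}\nu_j\,a_j\wedge a'_j .
\]
By the Schur complement formula and \eqref{eq:pf}, the Hermitian matrix of $iB$ has eigenvalues $\nu_l$, $l\in L$. So $B=\sum_{l>0}\nu_l\,f_l\wedge f'_l$ for some orthonormal vectors $f_l,f'_l$. Define
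\[
\sigma_0=\frac{\Phi(\exp iB)}{d_0}=\frac1{d_0}\prod_{l>0}(I+i\nu_lf_lf'_l),\qquad\sigma_1=e\,\sigma_0\,e,
\]
with the exponential taken in the exterior algebra. The matrices $if_lf'_l$ are commuting Hermitian involutions whose nonempty products are traceless. Since $|\nu_l|<1$, this is a positive symmetric channel.

Conjugation by $e$ negates exactly those even monomials that contain $e$. With $Z_j=ia_ja'_j$ and $X_j=iea_j$, we obtain
\[
\bs=\frac1{d_0}\prod_{j>0}(I+\nu_jZ_j),\qquad
\Delta=\frac1{d_0}\sum_{j\ge0}b_jX_j\prod_{j'>0,\ j'\ne j}(I+\nu_{j'}Z_{j'}).
\]

\emph{The parameters.} Since $(1-\nu_j)/2=p_{2j}$,
\[
\chi(W_N)=\sum_{l\in L,\,l>0}\big(1-h(p_{2l})\big)-\sum_{j\in J,\,j>0}\big(1-h(p_{2j})\big).
\]
By \eqref{eq:alt}, this tends to $R_*(\delta_\pm)$.

The involution $X_j$ anticommutes with $Z_j$ if $j>0$, and commutes with every other $Z_{j'}$. For $j\ne j'$, the product of $X_jX_{j'}$ with any polynomial in the $Z$'s is traceless. So only the diagonal terms contribute to $\Theta$, and
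\[
\Theta(W_N)=\sum_{j\ge0}\frac{b_j^2}{\sqrt{1-\nu_j^2}}=\sum_{j\in J}\mu_j\cosh j\tau .
\]
By \eqref{eq:thetalim}, this tends to $\theta_\pm$.

For the sign $+$, the vectors $f_l,f'_l$ form a basis. The Hermitian involution $\Pi=\prod_{l>0}if_lf'_l$ therefore anticommutes with every vector, including $e$, and commutes with $\sigma_0$. Identifying its two eigenspaces by means of $e$ gives the block form \eqref{eq:mask}. Finally,
\[
\tr A_0-\tr A_1=\tr[\Pi\sigma_0]=\prod_{l>0}\nu_l\longrightarrow k'^{1/4},
\]
by Jacobi's second formula.
\end{proof}

\subsection{Upper bound at every distance: proof of Theorem~\ref{thm:all}}

For a symmetric channel $W$ and $s\ge1$, let $W^{(s)}$ be the channel with states $\bs^{\otimes s}+(-1)^b\Delta^{\otimes s}$. It sends a uniform word of length $s$ and parity $b$ through $W$. We can pass from $W^{(s)}$ to $W^{(s+1)}$ by processing the output: choose a uniform bit $y$, conjugate the first factor by $U^y$, and append $\sigma_y$.

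Write $W\otimes W^{(r)}$ for the channel that sends one bit through both $W$ and $W^{(r)}$. Local checks help in two ways. They lower the capacity, as in the classical arguments of \cite{BKLM,Maz}, and they lower the bit error, as in \cite[Theorem 4]{AG}.

\begin{theorem}\label{thm:channel}
If $W$ is symmetric and $\Theta(W\otimes W^{(r)})>1-2\delta$, then
\[
R(r,\delta)\le\chi(W)-\frac{\chi(W^{(w)})}w .
\]
\end{theorem}

\begin{proof}
The function $\chi$ is continuous. The function $\Theta$ is lower semicontinuous, since it is the maximum over Hermitian $H$ of $2\tr[(A_0-A_1)H]-\tr[HA^{1/2}HA^{1/2}]$. By mixing both states with a small multiple of the identity, we may therefore assume that $W$ is positive.

We apply Lemma~\ref{lem:pgm} with $T=\cC$ and $M=|\cA|^{-1}\sum_{y\in\cA}\sigma_y$. If coordinate $i$ vanishes on $\cC$, then $\Theta_i=1$. Otherwise it is uniform on $\cC$ and equals the parity of $s$ other coordinates, with $1\le s\le r$. Keep only these $s+1$ outputs, and conjugate the $s$ others by $U^{y_1}\otimes\dots\otimes U^{y_s}$, where $y$ is a uniform word of even weight. This produces $W\otimes W^{(s)}$, and further processing produces $W\otimes W^{(r)}$. In both cases $\Theta_i\ge\Theta(W\otimes W^{(r)})$.

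Now let $X$ be uniform on $\F_2^n$, let $O$ be its output, and let $Y_j=\langle v_j,X\rangle$, with the $v_j$ from \eqref{eq:ambient}. By symmetry, $S(\sigma_x)$ is constant, and for every $x\in\cA$,
\[
D(\sigma_x\|M)=I(X;O\mid Y)=n\chi(W)-I(Y;O).
\]
The $Y_j$ are independent. Strong subadditivity and data processing give
\[
I(Y;O)\ge\sum_jI(Y_j;O)\ge\sum_j\chi\big(W^{(\wt v_j)}\big)\ge m\,\chi(W^{(w)}).
\]
Lemma~\ref{lem:pgm} completes the proof.
\end{proof}

\emph{Example.} Take the pure states $\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|1\rangle$, for which $\chi(W)=h(p)$ and $\Theta(W)=2\sqrt{p(1-p)}$. Let $a\in\F_2^w$ have independent Bernoulli$(p)$ entries. Let $P[a]$ be the probability of the class $[a]=\{a,a+\mathbf1\}$.

In a suitable orthonormal family, the output for a word $x$ of even weight is $\sum_{[a]}(-1)^{\langle a,x\rangle}\sqrt{P[a]}\,|[a]\rangle$. With $H$ denoting Shannon entropy and $e_1$ a unit vector, it follows that
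\[
\Theta(W\otimes W^{(r)})=\sum_{[a]}\sqrt{P[a]\,P[a+e_1]},\qquad
\chi(W)-\frac{\chi(W^{(w)})}w=\frac{H([a])}w=h(p)-\frac{H(a\mid[a])}w .
\]
For $p<1/2$, every conditional probability of $a$ given $[a]$ is at most $1/(1+(\frac p{1-p})^w)$. Letting $p$ decrease to $\beta(\delta)$ gives \eqref{eq:sy}. For $r=3$ and $p=0.0385$, the two displayed quantities are $0.4004\ldots$ and $0.2327\ldots$, so $R(3,0.3)\le0.2328$.

The channels of Lemma~\ref{lem:channels} have unbounded dimension, so we need an estimate of the gain that depends only on $\Theta(W)$.

\begin{lemma}\label{lem:gain}
Let $W$ be positive and symmetric, with $\theta=\Theta(W)>0$. For every $r\ge1$,
\[
\Theta(W\otimes W^{(r)})\ge\theta+\frac{(1-\theta)^2\theta^{r+2}}{3\sqrt r}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a biased prior.} We show that for $|b|\le1$,
\begin{equation}\label{eq:prior}
\Theta\Big(\frac{1+b}2\sigma_0,\frac{1-b}2\sigma_1\Big)\ge\theta+(1-\theta)^2b^2 .
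\end{equation}
The two matrices have sum $M_b=\bs+b\Delta$ and difference $bM_b+(1-b^2)\Delta$. Since $\tr\Delta=0$, the left side equals $b^2+(1-b^2)^2Q(b)$, where $Q(b)=\tr[\Delta M_b^{-1/2}\Delta M_b^{-1/2}]$. By symmetry, $Q$ is even.

For $0\le t\le1$, define self-adjoint maps on matrices, with the Hilbert--Schmidt inner product, by
\[
\cM_tH=t\bs H+(1-t)H\bs,\qquad\cD_tH=t\Delta H+(1-t)H\Delta .
\]
If $t$ has the arcsine law on $[0,1]$, then $\E\,(tx+(1-t)y)^{-1}=(xy)^{-1/2}$. Hence $Q(b)=\E\langle\Delta,(\cM_t+b\cD_t)^{-1}\Delta\rangle$.

The maps $\cM_t\pm\cD_t$ are positive definite, so $\mathcal T_t=\cM_t^{-1/2}\cD_t\cM_t^{-1/2}$ has its spectrum in $(-1,1)$. The vector $u_t=\cM_t^{1/2}I$ has norm one, and $\cM_t^{-1/2}\Delta=\mathcal T_tu_t$. Draw $t$, and then draw $Y$ from the spectral measure of $\mathcal T_t$ at $u_t$. Then $Q(b)=\E[Y^2/(1+bY)]$, and in particular $\E Y^2=\theta$. Evenness and Jensen's inequality give
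\[
Q(b)=\E\frac{Y^2}{1-b^2Y^2}\ge\frac\theta{1-b^2\theta}.
\]
So the left side of \eqref{eq:prior} is at least $\theta+(1-\theta)^2b^2/(1-b^2\theta)$, which proves \eqref{eq:prior}.

\emph{Step 2: measuring the rest of the repair group.} Work in a product eigenbasis of $\bs^{\otimes r}$, with eigenvalues $\lambda_\alpha$. Define a Hermitian matrix by $H_{\alpha\alpha'}=2(\Delta^{\otimes r})_{\alpha\alpha'}/(\lambda_\alpha+\lambda_{\alpha'})$. Then
\[
\tr[\Delta^{\otimes r}H]=\tr[\bs^{\otimes r}H^2]=\sum_{\alpha,\alpha'}\frac{2|(\Delta^{\otimes r})_{\alpha\alpha'}|^2}{\lambda_\alpha+\lambda_{\alpha'}}=:s .
\]
Measure $H$ on the output of $W^{(r)}$ for a uniform input bit. Let $\eta$ be the outcome and let $(1\pm b)/2$ be the posterior probabilities of the input. Then $\E[b\eta]=\E[\eta^2]=s$, so $\E b^2\ge s$ by Cauchy--Schwarz. Data processing and \eqref{eq:prior} give
\[
\Theta(W\otimes W^{(r)})\ge\theta+(1-\theta)^2s .
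\]

\emph{Step 3: estimating $s$.} Now let $\lambda_a$ be the eigenvalues of $\bs$. Choose $(a,a')$ with probability $|\Delta_{aa'}|^2/(\theta\sqrt{\lambda_a\lambda_{a'}})$, and put $\xi=\frac12\ln(\lambda_a/\lambda_{a'})$. This variable is symmetric. If $\Xi_r$ is a sum of $r$ independent copies of it, then
\[
s=\theta^r\,\E\sech\Xi_r .
\]
Since $-\bs\preceq\Delta\preceq\bs$, we have $\Delta\bs^{-1}\Delta\preceq\bs$. Thus $\E\cosh\xi=\tr[\Delta\bs^{-1}\Delta]/\theta\le1/\theta$. It follows that $\E\sech\xi\ge\theta$, and that the real characteristic function $\varphi$ of $\xi$ satisfies $\varphi(t)\ge1-t^2/\theta$.

Let $r$ be even and put $t_0=\sqrt{\theta/r}\le1/\sqrt2$. Then $\varphi^r\ge0$ everywhere. On $[-t_0,t_0]$ we have $\varphi(t)^r\ge1-t^2/t_0^2$ and $\sech(\pi t/2)\ge1/2$. Hence
\[
\E\sech\Xi_r=\frac12\int_{-\infty}^\infty\varphi(t)^r\sech\frac{\pi t}2\,dt\ge\frac{t_0}3 .
\]
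For odd $r$, use $\frac12(\sech(x+y)+\sech(x-y))\ge\sech x\sech y$. With the symmetry of $\xi$, it gives $\E\sech\Xi_r\ge\theta\,\E\sech\Xi_{r-1}$, where $\Xi_0=0$. In all cases $s\ge\theta^{r+2}/(3\sqrt r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $\theta=1-2\delta$, $\varepsilon=\delta^2\theta^{r+2}/(2\sqrt r)$ and $\theta'=\theta-2\varepsilon$. Since $(r+2)(1-\theta)\theta^{r+1}\le1-\theta^{r+2}<1$,
\[
\frac{2\varepsilon(r+2)}\theta=\frac{(r+2)(1-\theta)^2\theta^{r+1}}{4\sqrt r}<\frac14 .
\]
Bernoulli's inequality gives $\theta'^{\,r+2}>\frac34\theta^{r+2}$. Therefore
\[
\theta'+\frac{(1-\theta')^2\theta'^{\,r+2}}{3\sqrt r}>\theta'+\frac{\delta^2\theta^{r+2}}{\sqrt r}=\theta .
\]
By Lemma~\ref{lem:channels} and the continuity of $R_*$, there are positive symmetric channels with $(\Theta(W),\chi(W))$ arbitrarily close to $(\theta',R_*(\delta+\varepsilon))$. By Lemma~\ref{lem:gain}, those close enough satisfy the hypothesis of Theorem~\ref{thm:channel}. Hence $R(r,\delta)\le R_*(\delta+\varepsilon)$.

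Finally, $\varepsilon<\theta/8$, and the slope of $R_*$ is negative and bounded away from zero on $[\delta,\delta+\theta/8]$. This gives the second assertion.
\end{proof}

\subsection{Upper bound at small distances: proof of Theorem~\ref{thm:high}}

Roth obtains \eqref{eq:roth} by Bassalygo--Elias averaging inside the ambient code. For disjoint groups that code is a product of parity codes, whose weight distribution is known. For overlapping groups we compare $\cA$ with this product through the MacWilliams identity.

\begin{lemma}\label{lem:elias}
For $r\ge11$ and $0<\omega\le0.16$,
\[
R(r,\delta)\le1-h(\omega)-g_w(\omega)+R_{\rm cw}(\delta,\omega).
\]
\end{lemma}

\begin{proof}
Let $N_t$ count the words of weight $t$ in $\cA$. Let $N_t^0$ count those in the product of $m$ even-weight codes of length $w$. By the method of types, we can choose even $t$ with $t/n\to\omega$ and $N^0_t\ge2^{n\lambda_w-o(n)}$, where
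\[
\lambda_w=\min_{0<z\le1}\Big\{\frac1w\log\frac{(1+z)^w+(1-z)^w}2-\omega\log z\Big\}=h(\omega)-\frac1w+g_w(\omega).
\]
The last equality comes from the substitution $z=p/(1-p)$.

\emph{Comparing the two codes.} Let $P_t$ be the Krawtchouk polynomial of degree $t$. Its roots are real, and the smallest is $x_1=(\beta(\omega)+o(1))n$ \cite{MRRW}. It is nonnegative and decreasing on $[0,x_1]$. Since $t$ is even, $P_t(n-x)=P_t(x)$.

The identity $\sum_x\binom nxP_t(x)^2=2^n\binom nt$ bounds $|P_t(x)|$, at the integers of $[x_1,n-x_1]$, by
\[
B=2^{n\ell+o(n)},\qquad\ell=\tfrac12\big(1+h(\omega)-h(\beta(\omega))\big).
\]
Let $P^+$ equal $P_t$ on $[0,x_1]$ and zero beyond. It is nonincreasing, and for all integers $0\le x\le n$,
\[
P^+(x)-B\le P_t(x)\le P^+(x)+P^+(n-x)+B .
\]
Put $\Sigma=2^{-m}\sum_j\binom mjP^+(jw)$. A sum of $j$ local checks has weight at most $jw$. So the MacWilliams identity gives
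\[
N_t=2^{-m}\sum_{v\in\cA^\perp}P_t(\wt v)\ge\Sigma-B,\qquad
N^0_t=2^{-m}\sum_j\binom mjP_t(jw)\le2\Sigma+B .
\]
Thus $N_t\ge(N_t^0-3B)/2$.

\emph{The error term is negligible.} We show that $\lambda_w>\ell$. By the power mean inequality, $\lambda_w$ is nondecreasing in $w$, so it suffices to treat $w=12$. Write $h_e=h\ln2$. Integrating $\operatorname{artanh}x\le x/\sqrt{1-x^2}$ gives $\ln2-h_e(\frac{1-x}2)\le1-\sqrt{1-x^2}$. At $x=2\sqrt{\omega(1-\omega)}$ this yields
\[
\ell\ln2\le\tfrac12h_e(\omega)+\omega .
\]

For $0.08\le\omega\le0.16$, use $g_{12}\ge0$ to get
\[
(\lambda_{12}-\ell)\ln2\ge\tfrac12h_e(\omega)-\omega-\tfrac1{12}\ln2 .
\]
The right side is concave and exceeds $0.001$ at both endpoints.

For $0<\omega\le0.08$, use $\frac12((1+z)^{12}+(1-z)^{12})\ge1+66z^2$ to get
\[
(\lambda_{12}-\ell)\ln2\ge\tfrac1{12}h_e(6\omega)+\tfrac\omega2\ln66-\tfrac12h_e(\omega)-\omega .
\]
The right side has second derivative $\frac1{2\omega(1-\omega)}-\frac1{2\omega(1-6\omega)}<0$. It vanishes at $0$ and exceeds $0.005$ at $0.08$, so it is positive in between.

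\emph{Averaging.} We now have $N_t\ge2^{n\lambda_w-o(n)}$. For uniform $y\in\cA$, the translate $\cC+y$ contains on average $|\cC|N_t/|\cA|$ words of weight $t$. These words form a constant-weight code of distance at least $d$. Hence $R(r,\delta)\le1-\frac1w-\lambda_w+R_{\rm cw}(\delta,\omega)$, which is the claim.
\end{proof}

The next lemma reads a constant-weight bound from a masked channel.

\begin{lemma}\label{lem:cw}
Let $W$ be a positive channel with $\sigma_0=A_0\oplus A_1$ and $\sigma_1=A_1\oplus A_0$, and let $\omega=\tr A_1$. If $\Theta(W)>1-2\delta$, then
\[
R_{\rm cw}(\delta,\omega)\le\chi(W)-1+h(\omega).
\]
\end{lemma}

\begin{proof}
Put $\varrho_0=A_0/(1-\omega)$, $\varrho_1=A_1/\omega$ and $A=A_0+A_1$. The block form gives $\Theta(W)=\Theta(A_0,A_1)$ and
\[
\chi(W)=1-h(\omega)+(1-\omega)D(\varrho_0\|A)+\omega D(\varrho_1\|A).
\]
Let $T$ have constant weight $t$, with $t/n\to\omega$. Apply Lemma~\ref{lem:pgm} to the channel $(\varrho_0,\varrho_1)$, with $M=A^{\otimes n}$. Both $S(\varrho_x)$ and $D(\varrho_x\|M)=(n-t)D(\varrho_0\|A)+tD(\varrho_1\|A)$ are constant on $T$.

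Let $\omega_i$ be the fraction of words of $T$ with $x_i=1$. Data processing and convexity give
\[
\frac1n\sum_i\Theta_i\ge\frac1n\sum_i\Theta\big((1-\omega_i)\varrho_0,\omega_i\varrho_1\big)\ge\Theta\big((1-\tfrac tn)\varrho_0,\tfrac tn\varrho_1\big)\longrightarrow\Theta(W).
\]
So the hypotheses of Lemma~\ref{lem:pgm} hold, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
We first show that $\omega(\delta)<\delta$, that is, $k'^{1/4}>\theta_+$. As a function of $k'$, the quantity $\theta_+=\frac2\pi\int_0^{\pi/2}\sqrt{\cos^2\psi+k'^2\sin^2\psi}\,d\psi$ is increasing and convex. The Gauss--Kummer series, whose coefficients sum to $4/\pi$, gives
\[
\theta_+=\frac{1+k'}2\sum_{j\ge0}\binom{1/2}j^2\Big(\frac{1-k'}{1+k'}\Big)^{2j}
\le\frac{1+k'}2\Big(1+\Big(\frac4\pi-1\Big)\Big(\frac{1-k'}{1+k'}\Big)^2\Big).
\]
At $k'=0.22$ the right side is below $0.679$, whereas $k'^{1/4}>0.684$. The concave function $k'^{1/4}-\theta_+$ vanishes at $k'=1$, so it is positive on $[0.22,1)$. The assumption $\delta\le0.16$ means $\theta_+\ge0.68$, which forces $k'>0.22$.

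Now take $0<\tilde k<k$, and let $W_N$ be the channels of Lemma~\ref{lem:channels} for $\tilde k$ and the sign $+$. For large $N$ we have $\Theta(W_N)>1-2\delta$ and $0<\omega_N:=\tr A_1<0.16$. Lemmas~\ref{lem:elias} and~\ref{lem:cw} give
\[
R(r,\delta)\le\chi(W_N)-g_w(\omega_N).
\]
The function $g_w$ is continuous on $(0,1/2)$. Let $N\to\infty$, and then let $\tilde k\to k$.
\end{proof}

\appendix
\section{The inequality $R_*\le R_D$}

This appendix is not used in the proofs above. The result, and the method of harmonic majorants, are Salmon's \cite{Sal1,Sal2}.

\emph{A harmonic function.} Fix $0<k<1$. Put $\Omega=\sqrt{1-k^2\sin^2\psi}$, and let $\langle\cdot\rangle$ be the average over $\psi\in[0,\pi/2]$. For $\zeta$ in the upper half-plane, with principal square roots and $c=\sqrt{1-\zeta^{-2}}$, define
\begin{equation}\label{eq:G}
G(\zeta)=\frac{\sqrt{1-k^2\zeta^2}}{\sqrt{1-\zeta^2}}\Big\langle\frac\Omega{1-k^2\zeta^2\sin^2\psi}\Big\rangle
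=\frac i\zeta+\frac{\sqrt{1-k^2\zeta^2}}{\zeta^2\sqrt{1-\zeta^2}}\Big\langle\frac1{\Omega+c}\Big\rangle .
\end{equation}
The two forms agree because $1-k^2\zeta^2\sin^2\psi=\zeta^2(\Omega^2-c^2)$ and $\langle(1-a\sin^2\psi)^{-1}\rangle=(1-a)^{-1/2}$.

Put $V(\zeta)=\frac12\operatorname{Im}\int_0^\zeta G$, and extend it by $V(\bar\zeta)=V(\zeta)$. Then $V$ is even and continuous. It is harmonic off the real slits $|\zeta|\le1$ and $|\zeta|\ge1/k$, because $G$ is purely imaginary between them. It vanishes on $[-1,1]$. By the second form in \eqref{eq:G}, the function $V-\frac12\ln|\zeta|$ increases strictly on $[1,1/k]$, and equals a constant $\kappa_0$ on $[1/k,\infty]$.

To find $\kappa_0$, substitute $\zeta=\sn(2K(x+iy)/\pi)$ with $0<y<\tau/2$. Then $V$ is harmonic and periodic in this strip, and vanishes at $y=0$. At $y=\tau/2$ it has only logarithmic singularities, and the product formula for $\sn$ gives the boundary values
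\[
\kappa_0+\frac\tau8-\frac{\ln k}4+\frac12\sum_{j\ge1}\frac{\tanh(j\tau/2)}j\cos2jx .
\]
Solve the Dirichlet problem term by term and evaluate $\partial_yV$ at the origin. Since $G(0)=2E/\pi$, this gives
\[
\frac{2KE}{\pi^2}=\frac2\tau\Big(\kappa_0-\frac{\ln k}4\Big)+\frac14\sum_{j\in\Z}\sech^2\frac{j\tau}2 .
\]
By \eqref{eq:sech}, $\kappa_0=\kappa$.

\emph{The linear program.} By duality, Delsarte's bound is the least value of $f(0)/\hat f(0)$ over real functions $f(x)=\sum_v\hat f(v)(-1)^{\langle v,x\rangle}$ with $\hat f\ge0$, $\hat f(0)>0$, and $f(x)\le0$ for $\wt x\ge\delta n$. Suppose that $\delta<\delta_\pm$ and that this ratio is at most $2^{nR_*(\delta_\pm)}$. Put
\[
F(z)=\sum_xf(x)z^{\wt x}=\sum_v\hat f(v)(1+z)^{n-\wt v}(1-z)^{\wt v}=\sum_jF_jz^j ,
\]
normalized so that $\sum_j|F_j|=1$. Since $F(1)=2^n\hat f(0)>0$, we have $\sum_{j<\delta n}|F_j|\ge1/2$.

Let $\zeta=(z-z^{-1})/(2i)$. On the unit circle $|F|\le1$. On the imaginary axis $|F|\le f(0)|1+z|^n$, which gives $\frac1n\ln|F|\le\frac12\ln|z\zeta|\pm\kappa$. Define
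\[
U_+=\tfrac12\ln|z|+V(\zeta),\qquad U_-=\tfrac12\ln|z\zeta|+V(1/\zeta)-\kappa .
\]
The function $\frac1n\ln|F|-U_\pm$ is bounded above. It is nonpositive on the preimage of the slits and subharmonic elsewhere. By the maximum principle, $|F|\le e^{nU_\pm}$ everywhere.

Write $z=e^{i\phi-y}$. On the circle $y=0$ we have $U_+=0$ and $\partial_yU_+=-\frac12(1-d_+)$, where
\[
d_+=\sqrt{1-k^2\sin^2\phi}\,\Big\langle\frac\Omega{1-k^2\sin^2\phi\sin^2\psi}\Big\rangle\le\langle\Omega\rangle=\theta_+
\]
by Chebyshev's integral inequality.

On the circle, $U_-$ vanishes on the arcs $|\sin\phi|\le k$ and is negative elsewhere. By \eqref{eq:G}, the gradient of $U_-+y/2$ in $(\phi,y)$ has continuous modulus near these arcs. On them, with $c=|\cos\phi|$, twice this modulus is
\[
\sqrt{c^2-k'^2}\,\Big\langle\frac1{\Omega+c}\Big\rangle\le k\Big\langle\frac1{\Omega+1}\Big\rangle=\theta_- .
\]
Here the left side increases with $c$, and the equality follows by integration by parts.

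So for either sign and any $\delta'\in(\delta,\delta_\pm)$, there is $y>0$, independent of $n$, with $U_\pm\le-\delta'y$ on $|z|=e^{-y}$. Cauchy's estimate gives $|F_j|\le e^{-ny(\delta'-\delta)}$ for $j<\delta n$, a contradiction for large $n$. Hence $R_D(\delta)\ge R_*(\delta_\pm)$ whenever $\delta<\delta_\pm$. Since $R_*$ is continuous, $R_D\ge R_*$.

\end{document}
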